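\documentclass[preprint,12pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\E}{\mathbb{E}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newdefinition{remark}{Remark}

\begin{document}
\begin{frontmatter}
\title{How Many Multipliers Does It Take To Accelerate The Kaczmarz Method?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Penalty and augmented Kaczmarz methods try to improve on \textit{Randomized Kaczmarz} (RK) by letting a penalty schedule and a stored multiplier set the step along the sampled row. We determine how much any rule of this kind can gain on high-dimensional Gaussian \textit{Linear System} (LS) and \textit{Linear Feasibility} (LF) problems in $n$ unknowns. The rule may be nonlinear, take unbounded steps and adapt to the whole history. For every limiting covariance spectrum with compact support in $(0,\infty)$, we find the exact optimal convergence exponent among all rules whose multipliers occupy $o(n)$ bits. A constant relaxation parameter attains it, and it is less than twice the exponent of plain RK. We also show that, on a system with covariance condition number $\kappa$, the best rule with $S$ bits needs $n\min\{\kappa,n/S\}$ rows, up to logarithmic factors. Multipliers therefore begin to help at $S\approx n/\kappa$, and they match momentum at $S\approx n/\sqrt\kappa$.
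\end{abstract}

\begin{keyword}
Randomized Kaczmarz \sep Linear System \sep Linear Feasibility \sep Augmented Lagrangian \sep Adaptive Step Size \sep Lower Bound
\end{keyword}
\end{frontmatter}

\section{Introduction}
We study row-action methods for the two problems
\begin{align*}
& \textbf{LS:}\quad Ax=b, \qquad\qquad \textbf{LF:}\quad Ax\le b, \qquad\qquad A\in\R^{m\times n},\ b\in\R^m.
\end{align*}
The RK method \cite{kaczmarz,sv,ll} converges linearly on both. For LS its iteration count is linear in $\|A\|_F^2/\lambda_{\min}(A^TA)$. Momentum improves this dependence to a square root \cite{lw,jain}, but it needs an extra vector and moves the iterate off the sampled row. Morshed \cite{morshed,als} proposed a cheaper device, borrowed from the method of multipliers: keep the step on the sampled row, and let a penalty parameter and a stored multiplier determine its length. The rates proved in \cite{morshed} do not improve on those of RK. Could a better schedule, a better multiplier update, or more multipliers do so? For deterministic gradient descent, step sizes alone are known to give acceleration \cite{young,silver}.

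\paragraph{Optimal Kaczmarz Rates for LS \& LF}
We answer this question for independent rows $a\sim N(0,H/n)$, where the spectrum of $H$ approaches a law $\nu$ with mean $1$ and lower edge $\lambda_->0$. Put
\begin{align}\label{gamma}
\cI(y)=\int\frac{\lambda^2}{\lambda-y}\,d\nu(\lambda),\qquad \gamma^*=\max_{0\le y\le\lambda_-}\frac{4y}{\cI(y)} .
\end{align}
Theorem \ref{th:rate} shows that, with $o(n)$ bits of multipliers, the best possible squared error after $k$ rows decays as
\begin{align*}
\textbf{LS:}\quad \exp\big(-(\gamma^*+o(1))\,k/n\big),\qquad \textbf{LF:}\quad \exp\big(-(\gamma^*+o(1))\,k/(2n)\big).
\end{align*}
Constant over-relaxation attains these rates. The lower bound holds with probability $1-e^{-\Omega(n)}$, for exponentially many iterations, and even if the step-size rule is told the solution. Theorem \ref{th:trade} then gives the trade-off between the number of multipliers and the number of rows, with a matching algorithm.

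\paragraph{Related Work}
The analysis of a constant step on Gaussian data is classical \cite{fw}; see also \cite{sgdlarge}. Part (i) of Theorem \ref{th:rate} is a calculation of that kind, and our contribution there is the converse. Optimizing an on-line rule in the high-dimensional limit is an idea from statistical physics \cite{kc,sr}. Marshall and Mickelin \cite{mm} optimize a relaxation schedule against an error bound for noisy systems. The closest rigorous work is by Collins-Woodfin \textit{et al.} \cite{highline}. They derive limiting equations, valid for $O(n)$ iterations, for bounded and regular learning rates that depend on a few summary statistics, and they analyze several such rules. The rules considered here need not have any limiting equation.

Memory--sample lower bounds for regression \cite{ssv,openai} apply to a larger class of algorithms. They concern isotropic rows and reach order $n\log(1/\epsilon)$ for accuracy $\epsilon$. A bound linear in the condition number is false for that class, which contains momentum methods. Our use of a potential raised to a large power is inspired by \cite{raz,ssv}.

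\section{Lagrangian Penalty Approaches}
We first fix the sampling model. Each iteration draws a matrix $A_k\in\R^{p\times n}$ of $p$ fresh independent $N(0,\Sigma)$ rows, with right-hand side $b_k=A_kx^*$. The block size $p$ is fixed, and for $p=1$ we write $a_k^T$ for $A_k$. For both LS and LF, $x^*$ is the only point that satisfies almost every constraint. We write
\[
e_k=x_k-x^*,\qquad r_k=A_kx_k-b_k=A_ke_k .
\]
The lower bounds use a random starting point with $e_0\sim N(0,I/n)$. This model describes one pass through a tall Gaussian matrix. It also describes $k$ iterations of uniform sampling from $m$ Gaussian rows, outside an event of probability $(pk)^2/m$.

\paragraph{Penalty \& Augmented Kaczmarz Methods}
The \textit{Randomized Augmented Kaczmarz} (RAK) method of \cite{morshed} sets $x_{k+1}=x_k-z_{k+1}a_k$, where
\begin{align}\label{rak}
\textbf{LS:}\quad z_{k+1}=\frac{r_k+z_k/\rho_k}{1/\rho_k+\|a_k\|^2},\qquad
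\textbf{LF:}\quad z_{k+1}=\frac{(r_k+z_k/\rho_k)^+}{1/\rho_k+\|a_k\|^2}.
\end{align}
Deleting the term $z_k/\rho_k$ gives the \textit{Randomized Penalty Kaczmarz} (RPK) method. The \textit{relaxed} RK method uses the step $\omega r_k/\|a_k\|^2$ for LS and $\omega r_k^+/\|a_k\|^2$ for LF. Plain RK has $\omega=1$.

\subsection{General Multiplier Methods}
Algorithm \ref{alg:gen} defines the class to which our lower bounds apply. The functions $g_k$ are arbitrary Borel functions, fixed before $e_0$ and the rows are drawn. They may depend on $\Sigma$ and $x^*$, so they can also use $b_k$. The \emph{past} at iteration $k$ consists of $x^*,x_0,A_0,\dots,A_{k-1}$ and an independent random seed.

\begin{algorithm}
\caption{An $S$-bit multiplier method}\label{alg:gen}
\begin{algorithmic}
\STATE Fix functions $g_k:\{1,\dots,2^S\}\times\R^{p\times n}\to\R^p$.
\FOR{$k=0,1,\dots$}
\STATE Choose $\zeta_k\in\R$ and $M_k\in\{1,\dots,2^S\}$ as any measurable functions of $r_k$ and the past.
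\STATE Set $t_k=\zeta_k\,g_k(M_k,A_k)$ and $x_{k+1}=x_k-A_k^Tt_k$. For \textbf{LF}, require $t_k\ge0$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

Thus $S$ counts only the stored information that is combined with the entries of the current rows. The computation of $\zeta_k$ and $M_k$ may use unlimited memory. The class contains the following methods.
\begin{itemize}
\item RPK and RAK with any predetermined schedule $\rho_k$ have $S=0$: take $\zeta_k$ to be the numerator in \eqref{rak}.
\item Relaxed RK and SGD have $S=0$ for every step size that is a function of $r_k$ and the past. This covers long, negative, random and adaptive steps.
\item Any procedure that computes $t_k$ from the current rows and $s$ numbers of $w$ bits each, rounded residuals included, has $S\le sw$. This covers floating-point versions of block projections, greedy selection among $p$ rows, and methods with several multipliers.
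\end{itemize}

\begin{remark}
For LS, the multiplier in \eqref{rak} never helps in mean square. Indeed,
\[
e_{k+1}=\Big(I-\frac{a_ka_k^T}{1/\rho_k+\|a_k\|^2}\Big)e_k-\frac{z_k\,a_k}{1+\rho_k\|a_k\|^2},
\]
and the cross terms in $e_{k+1}e_{k+1}^T$ are odd in $a_k$. So $\E[e_ke_k^T]$ follows the order-preserving RPK recursion plus a positive semidefinite term. By induction, RAK has at least the mean square error of RPK with the same schedule $\rho_k>0$. No such symmetry is available for a general rule.
\end{remark}

\subsection{A Kaczmarz Method with $s$ Multipliers}
For the trade-off we use $p=1$, $n=2d\ge4$, and
\begin{align}\label{two}
\Sigma=d^{-1}\operatorname{diag}(I_d,\ \kappa^{-1}I_d),\qquad \kappa\ge2 .
\end{align}
Algorithm \ref{alg:s} estimates $s$ slowly converging coordinates of the error and then removes them by row actions. Each step uses a fresh row $a$ with residual $r$.

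\begin{algorithm}
\caption{One round with $s\le d$ multipliers, where $L=100d$}\label{alg:s}
\begin{algorithmic}
\STATE \textit{Smooth.} Repeat $x\leftarrow x-\frac12ra$ for $\lceil4d\log\kappa\rceil$ steps.
\STATE \textit{Accumulate.} Choose a uniformly random cyclic interval $\Omega$ of $s$ of the last $d$ coordinates. Starting from $z=0\in\R^\Omega$, repeat $z\leftarrow z+\frac{\kappa d}{L}\,r\,a_\Omega$ for $L$ steps, leaving $x$ unchanged.
\STATE \textit{Round.} Obtain $\hat z$ by rounding each entry of $z$ to the nearest multiple of $\|z\|/(4\sqrt s)$.
\STATE \textit{Apply.} Repeat $x\leftarrow x-\frac{\kappa d}{L}\ip{\hat z}{a_\Omega}\,a$ for $L$ steps.
\end{algorithmic}
\end{algorithm}

\section{Convergence Theory}
We bound a high negative moment of the distance from $e_k$ to a point $c$, uniformly in $c$. A rule can make unusual progress only when $e_k-c$ is aligned with one of a limited number of directions. Such an error is noticeably closer to some other point $c+c'$, and uniformity in $c$ makes its contribution negligible.

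The integers $p,J\ge1$ and the numbers $R\ge1$ and $\delta\in(0,1/10)$ are fixed. We take
\[
B\ge\max\{1,S,\log n\},\qquad \ell=\log(n/B),\qquad \eps=e^{-3\ell},
\]
and assume that $\ell\ge\ell_0(p,J,R,\delta)$ is large. Note that $B\ge\ell$ and $n\ge e^\ell$. Until the end of the proof of Theorem \ref{th:main}, the symbols $O(\cdot)$ and $o(\cdot)$ refer to $\ell\to\infty$ and are uniform in everything except $p,J,R,\delta$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{L^q}$ for norms of random variables.

The first lemma limits what an unrestricted step can do.

\begin{lemma}\label{lem:crude}
Let $A\in\R^{p\times d}$ have independent $N(0,\Sigma)$ rows, where $d\ge p+2$ and $\Sigma$ has condition number at most $R$. If $0\le R\beta\le(d-p-1)/4$, then for all $e\ne0$,
\[
\E\sup_{t\in\R^p}\|e-A^Tt\|^{-2\beta}\le C_p\|e\|^{-2\beta}.
\]
\end{lemma}

\begin{proof}
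Scale so that $\|e\|=1$ and $I\preceq\Sigma\preceq RI$. Write $A=G\Sigma^{1/2}$, $P=I-ee^T$ and $u=\Sigma^{1/2}e/\|\Sigma^{1/2}e\|$. Minimizing a quadratic gives
\[
\sup_t\|e-A^Tt\|^{-2}=1+(Ae)^T(APA^T)^{-1}Ae .
\]
The matrix $\Sigma^{1/2}P\Sigma^{1/2}$ has $d-1$ eigenvalues that are at least $1$. It therefore dominates an orthogonal projector $\Pi$ of rank $d-2$ with $\Pi u=0$. Hence the right side is at most $1+RX\le(1+X)^R$, where $X=(Gu)^T(G\Pi G^T)^{-1}Gu$. The vector $Gu$ is independent of the Wishart matrix $G\Pi G^T$. By Hotelling's distribution, $(1+X)^{-1}\sim\mathrm{Beta}(d'/2,p/2)$ with $d'=d-p-1$. Thus $\E(1+X)^{d'/4}=\mathrm B(d'/4,p/2)/\mathrm B(d'/2,p/2)$, which is bounded in $d'$.
\end{proof}

The second lemma says that a fixed function of the rows correlates well with only a limited number of directions, even after conditioning on a residual. We use Gaussian hypercontractivity \cite[Chapter 11]{od} in the following form. If $\psi_k$ is the degree-$k$ Hermite component of a function $\psi$ of a standard Gaussian vector, then
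\begin{align}\label{hyper}
\|\psi_k\|_{L^2}\le(q-1)^{-k/2}\|\psi\|_{L^q},\qquad 1<q\le2 .
\end{align}

\begin{lemma}\label{lem:caps}
Let $W=W_1\oplus\dots\oplus W_J\subseteq\R^n$ be an orthogonal sum, let $G:W\to\R^p$ be a standard Gaussian linear map, and let $\psi=\psi(G)\in[-1,1]$. There are sets $\cW_j$, each of at most $\ell^{6B}$ unit vectors of $W_j$, with the following property.

Suppose that unit vectors $u_j\in W_j$ satisfy $|\ip{u_j}{w}|\le\eta_j\le\ell^{-4}$ for all $j$ and all $w\in\cW_j$. Let $u$ be a unit vector in their span, let $v=\sum_jv_ju_j$ be orthogonal to $u$, and put $\xi=Gu$ and $Y=Gv$. Then for all $\xi$ with $\|\xi\|\le\ell$, outside a set of Gaussian measure at most $\ell^{-B}$,
\begin{align}
\|\E[\psi Y\mid\xi]\|&\le D(\xi)\,\|\psi\|_{L^2}\sum_j|v_j|\eta_j+\eps\|v\|,\label{capa}\\
|\E[\psi\mid\xi]-\E\psi|&\le\tfrac12\E\psi+\eps\qquad\text{if }\psi\ge0.\label{capb}
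\end{align}
The function $D$ depends only on $p$ and $\ell$, and $\E D(\xi)^2\le(2\ell)^{p+1}$.
\end{lemma}

\begin{proof}
Put $k_0=\lceil\ell\rceil$, $k_1=\lceil B\rceil$, $\eta=\ell^{-4}$ and $\psi_>=\sum_{k>k_1}\psi_k$.

\emph{Construction of the sets.} Call a tuple $U=(u_j)$ of unit vectors $u_j\in W_j$ a frame, and let $\Pi_U$ denote conditional expectation given $Gu_1,\dots,Gu_J$. Call $U$ and $U'$ separated if $|\ip{u_j}{u_j'}|\le\eta$ for every $j$. Mehler's formula then gives $|\E ff'|\le\eta^k$ for unit-norm functions $f$ and $f'$ in the ranges of $\Pi_U$ and $\Pi_{U'}$ with no components of degree below $k$.

Let $\chi$ have no components of degree below $k$. Call $U$ bad for $\chi$ if $\|\Pi_U\chi\|_{L^2}>2\eta^{k/2}\|\chi\|_{L^2}$. Given $N$ pairwise separated bad frames, pair $\chi$ with the sum of the $N$ normalized functions $\Pi_U\chi$. Cauchy--Schwarz gives $2N\eta^{k/2}\le(N+N^2\eta^k)^{1/2}$, so $N\le\eta^{-k}$.

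Take a maximal separated family of bad frames for each $\psi_k$ with $1\le k\le k_1$, and for $\psi_>$ with $k=k_1$. Put the $j$th vectors of all these frames in $\cW_j$. By maximality, a frame $U$ as in the statement satisfies
\begin{align}\label{decay}
\|\Pi_U\psi_k\|_{L^2}\le2\ell^{-2k}\|\psi_k\|_{L^2}\quad(1\le k\le k_1),\qquad \|\Pi_U\psi_>\|_{L^2}\le2\ell^{-2B}.
\end{align}

Next, let $\partial_v\psi_k\in\R^p$ collect the derivatives of $\psi_k$ in direction $v$ with respect to each row of $G$. The quadratic form $\mathcal E(v)=\sum_{k\le k_0}\|\partial_v\psi_k\|_{L^2}^2$ has trace $\sum_{k\le k_0}k\|\psi_k\|_{L^2}^2\le k_0\|\psi\|_{L^2}^2$. Add to $\cW_j$ an orthonormal eigenbasis of its restriction to $W_j$. Then $\mathcal E(u_j)\le k_0\eta_j^2\|\psi\|_{L^2}^2$, and therefore
\begin{align}\label{low}
\mathcal E(v)^{1/2}\le k_0^{1/2}\,\|\psi\|_{L^2}\sum_j|v_j|\eta_j .
\end{align}
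In total, $|\cW_j|\le(k_1+1)\ell^{4k_1}+n\le\ell^{6B}$.

\emph{Pointwise estimates.} Let $D_k(\xi)^2$ be the sum of squares of the orthonormal Hermite polynomials of total degree $k$ on $\R^p$. Any scalar- or vector-valued $f(\xi)$ of pure Hermite degree $k$ satisfies $\|f(\xi)\|\le D_k(\xi)\|f\|_{L^2}$. The three-term recurrence bounds the univariate orthonormal polynomial of degree $k$ by $(1+|x|)^k$. So $D_k(\xi)\le(2\sqrt p\,\ell)^k$ when $\|\xi\|\le\ell$.

The function $\E[\psi_k\mid\xi]$ has pure degree $k$. Since $v\perp u$, integration by parts gives $\E[\psi_kY\mid\xi]=\E[\partial_v\psi_k\mid\xi]$, which has pure degree $k-1$ and vanishes for $k=0$. Bessel's inequality, applied conditionally on $\xi$, gives $\|\E[fY\mid\xi]\|_{L^2}\le\|v\|\,\|\Pi_Uf\|_{L^2}$ for every $f$. By \eqref{decay} and Chebyshev's inequality, we may therefore assume that
\[
|\E[\psi_>\mid\xi]|\le\eps/2,\qquad\|\E[\psi_>Y\mid\xi]\|\le\eps\|v\|/2 ,
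\]
after discarding a set of measure at most $32\eps^{-2}\ell^{-4B}\le\ell^{-B}$.

Define $D^2=k_0\sum_{k<k_0}D_k^2$, so that $\E D^2\le k_0^{p+1}$. By \eqref{low} and Cauchy--Schwarz, the degrees $k\le k_0$ contribute at most the first term of \eqref{capa}. By \eqref{decay}, the degrees $k_0<k\le k_1$ contribute at most $2\|v\|\sum_{k>k_0}(2\sqrt p/\ell)^k\le\eps\|v\|/2$. This proves \eqref{capa}.

For \eqref{capb}, let $\pi=\max\{\E\psi,\eps\}$ and $q=1+1/\ell$. Then $\|\psi\|_{L^q}\le\pi^{1/q}\le e^3\pi$. By \eqref{hyper} and \eqref{decay}, the degrees $1\le k\le k_1$ contribute at most $2e^3\pi\sum_{k\ge1}(2\sqrt{p/\ell})^k\le\pi/2$. Adding the tail proves \eqref{capb}.
\end{proof}

We can now prove the general lower bound. From here on, $\theta=1$ for \textbf{LS} and $\theta=1/2$ for \textbf{LF}.

\begin{theorem}\label{th:main}
Let $\R^n=V_1\oplus\dots\oplus V_J$ be an orthogonal sum of $\Sigma$-invariant subspaces of dimensions $n_j\ge n/(2J)$. Suppose that the eigenvalues of $\Sigma$ on $V_j$ lie in $[l_j,l_j']$, where $0<l_j\le l_j'\le Rl_j$. Choose exponents with $B\ell^{p+8}\le\beta_j\le n\ell^{-4}$, and put
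\[
\beta=\sum_j\beta_j,\qquad \Gamma=\frac{\big(\sum_j\beta_jl_j'\big)^2}{\big(\sum_jl_j\sqrt{\beta_jn_j}\big)^2}.
\]
Then every $S$-bit multiplier method satisfies, with probability at least $1-e^{-B}$,
\[
\|e_k\|^2\ge\frac1{8J}\exp\Big(-\frac{\theta p\,\Gamma}{(1-5\delta)\beta}\,k\Big)\qquad\text{for all }k\le e^B .
\]
\end{theorem}

\begin{proof}
Let $P_j$ be the projector onto $V_j$, and write $e^{(j)}=P_je$. Define
\[
K(e)=\prod_j\|e^{(j)}\|^{-2\beta_j}\ge\|e\|^{-2\beta},\qquad Z_k=\max\Big\{(4J)^\beta,\ \sup_{c\in\R^n}\E K(e_k-c)\Big\}.
\]
We show that $Z_0=(4J)^\beta$ and
\begin{align}\label{rec}
Z_{k+1}\le\Big(1+\frac{\theta p\Gamma}{1-5\delta}\Big)Z_k\qquad(k\le e^B).
\end{align}
By Markov's inequality, the claimed bound then fails at a given $k$ with probability at most $2^{-\beta}$. Since $(e^B+1)2^{-\beta}\le e^{-B}$, the theorem follows. We will use
\begin{align}\label{Gbig}
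\Gamma\ge\min_j\beta_j/n_j\ge\ell^{p+8}B/n=\ell^{p+8}e^{-\ell},\qquad\text{so that}\quad\sqrt\eps=o(\Gamma).
\end{align}

\emph{Step 1: a priori bounds.} Let $K'$ be defined like $K$, with exponents $0\le\beta_j'\le3n\ell^{-4}$, and let $A$ be a fresh block of rows. The matrices $AP_j$ are independent, so Lemma \ref{lem:crude} gives
\begin{align}\label{crude}
\E\sup_tK'(e-A^Tt)\le C_p^J\,K'(e).
\end{align}
Among all balls of a given radius, the centered one has the largest Gaussian measure. Hence
\[
\E\|e_0^{(j)}-c^{(j)}\|^{-2\beta_j'}\le\E(\chi^2_{n_j}/n)^{-\beta_j'}\le\big(n/(n_j-2\beta_j'-2)\big)^{\beta_j'}\le(4J)^{\beta_j'}.
\]
It follows that $\E K'(e_k-c)\le C_p^{Jk}(4J)^{\sum_j\beta_j'}$ for every $c$. In particular $Z_0=(4J)^\beta$, each $Z_k$ is finite, and all blocks of $e_k-c$ are almost surely nonzero.

Call $e$ \emph{extreme} if $\big|\log\|e^{(j)}\|^2\big|>\exp(2B)$ for some $j$. Changing one exponent by $\pm1$ gives, for $k\le\exp(B)$,
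\begin{align}\label{extreme}
\E\big[K(e_k-c);\ e_k-c\text{ extreme}\big]\le2J\,C_p^{Jk}(4J)^{\beta+1}\exp(-\exp(2B))\le\eps Z_k .
\end{align}

\emph{Step 2: a quadratic model for one step.} Fix $e$ with nonzero blocks, and set
\[
q=\sum_j\frac{\beta_je^{(j)}}{\|e^{(j)}\|^2},\qquad h=\sum_j\frac{\beta_jl_jn_j}{\|e^{(j)}\|^2},\qquad T=(h\ell)^{-1/2},
\]
\[
\cQ(t)=2\ip{t}{Aq}-(1-2\delta)h\|t\|^2 .
\]
The numbers $\sigma_j=\|\Sigma^{1/2}q^{(j)}\|$ satisfy
\begin{align}\label{sigma}
\sigma_j^2\le Rh\beta_j/n_j=O(h\ell^{-4}).
\end{align}
Define the cutoff $\Phi(t)=t\min\{1,(2-\|t\|)^+\}$, and write $\tilde t=T\Phi(t/T)$, so that $\|\tilde t\|\le T$. We claim that for any $t$, depending arbitrarily on $A$,
\begin{align}\label{model}
\E K(e-A^Tt)\le K(e)\big(1+\E\cQ(\tilde t)+O(\eps)\big).
\end{align}

Let $\mathcal G$ be the event that, for every $j$,
\[
\|Ae^{(j)}\|\le\ell\,\|\Sigma^{1/2}e^{(j)}\|,\qquad(1-\delta)l_jn_jI\preceq AP_jA^T\preceq2Rl_jn_jI .
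\]
Gaussian tails and Bernstein's inequality give $\Pr(\mathcal G^c)\le\eps^2$. Apply Cauchy--Schwarz, together with \eqref{crude} for $\beta'_j=2\beta_j$ and with \eqref{sigma}. This shows that $\mathcal G^c$ contributes $O(\eps)K(e)$ to either side of \eqref{model}. So it suffices to prove that $K(e-A^Tt)/K(e)\le1+\cQ(\tilde t)$ on $\mathcal G$.

This ratio equals $\prod_j(1+y_j)^{-\beta_j}$, where
\[
y_j=\big(-2\ip{t}{Ae^{(j)}}+\|P_jA^Tt\|^2\big)/\|e^{(j)}\|^2 .
\]
Put $s_j=\sqrt{l_jn_j}\,\|t\|/\|e^{(j)}\|$ and $\vartheta=\ell\sqrt{2JR/n}$. Then $\sum_j\beta_js_j^2=h\|t\|^2$ and $\beta_j\vartheta^2=O(\ell^{-2})$. On $\mathcal G$,
\[
|y_j|\le2\vartheta s_j+2Rs_j^2,\qquad y_j\ge s_j^2/4-4\vartheta^2,\qquad\|Aq\|=O(\sqrt h/\ell).
\]

Suppose first that $\|t\|\le2T$. Then $s_j=o(1)$ and $y_j^2=o(s_j^2)$. Since $-\log(1+y)\le-y+y^2$ for $|y|\le1/2$, the logarithm of the ratio is at most $2\ip t{Aq}-(1-\delta-o(1))h\|t\|^2$. This quantity is $o(1)$, and its square is $o(h\|t\|^2)$. So the ratio is at most $1+\cQ(t)$. For $\|t\|\le T$ we have $\tilde t=t$. For $T\le\|t\|\le2T$ we have $\cQ(t)\le0=\cQ(0)$, and concavity gives $\cQ(t)\le\cQ(\tilde t)$.

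Suppose next that $\|t\|>2T$, so that $\tilde t=0$. Some $j$ has $\beta_js_j^2\ge4/(J\ell)$, and for this $j$ we get $\beta_j\log(1+y_j)\ge1/(4J\ell)$. Every other $j$ has $\beta_j\log(1+y_j)\ge-O(\ell^{-2})$. The ratio is therefore at most $1$, and \eqref{model} is proved.

\emph{Step 3: the directions that the rule can exploit.} Fix $k$ and $c$, and write $A=A_k=G\Sigma^{1/2}$. Choose a unit vector $w_j\in V_j$ such that $\Sigma^{1/2}c^{(j)}$ is a multiple of $w_j$. Put $W_j=V_j\cap w_j^\perp$ and $\Xi=(Gw_1,\dots,Gw_J)$. The past, $\Xi$, and the restriction of $G$ to $W=\bigoplus_jW_j$ are independent. \emph{In Steps 3--5 the value of $\Xi$ is fixed.}

For each value $M$, the vector $g=g_k(M,A)$ is now a function of $G|_W$. Let $L_\tau\le2$ be the length of the curve $\tau'\mapsto\Phi(\tau'g)$ on $[0,\tau]$. The function $\E L_\tau$ is continuous and nondecreasing on $[0,\infty]$. So we can choose $0=\tau_0<\dots<\tau_N=\infty$ with $N\le3/\eps$ and $\E(L_{\tau_{i+1}}-L_{\tau_i})\le\eps$. For each pair $(M,i)$, define
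\[
\Psi=\Phi(\tau_ig),\qquad\Delta=(L_{\tau_{i+1}}-L_{\tau_i})/2\in[0,1].
\]
If $t=\zeta g$ and $|\zeta|/T\in[\tau_i,\tau_{i+1})$, then
\begin{align}\label{bracket}
\|\tilde t/T-\operatorname{sign}(\zeta)\Psi\|\le2\Delta .
\end{align}

Apply Lemma \ref{lem:caps} to the coordinates of $\Psi$, to $\|\Psi\|^2$ and to $\Delta$, for all pairs $(M,i)$. These are at most $3(p+2)2^S/\eps\le\exp(5B)$ functions. Let $\cW_j$ now denote the union of the resulting sets, together with $w_j$. Then $|\cW_j|\le\ell^{7B}$, and $\cW_j$ does not depend on the past. Put
\[
\eta_j=(B\ell/\beta_j)^{1/2}\le\ell^{-(p+7)/2}\le\ell^{-4}.
\]
Call $e$ \emph{aligned} if $|\ip{\Sigma^{1/2}e^{(j)}}{w}|>\frac12\eta_j\|\Sigma^{1/2}e^{(j)}\|$ for some $j$ and some $w\in\cW_j$.

\emph{Step 4: errors that are not aligned.} Fix the past as well. Let $e=e_k-c$ and $t=t_k$, and suppose that $e$ is not aligned. We claim that
\begin{align}\label{drift}
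\E[\cQ(\tilde t)\mid\text{past},\Xi]\le\frac{\theta p\Gamma}{1-4\delta}+o(\Gamma)(1+\|\Xi\|^2).
\end{align}

Let $f_j$ be the projection of $\Sigma^{1/2}e^{(j)}$ onto $W_j$. Put $f=\sum_jf_j$, $u_j=f_j/\|f_j\|$, $u=f/\|f\|$ and $\xi=Gu$. Since $w_j\in\cW_j$, we have $\|f_j\|^2\ge(1-\eta_j^2/4)\|\Sigma^{1/2}e^{(j)}\|^2$. So the $u_j$ satisfy the hypothesis of Lemma \ref{lem:caps}. With the past and $\Xi$ fixed, the residual $r_k=Ae+Ac$ is a function of $\xi$. Hence $\xi$ determines $\zeta_k$, $M_k$, and the pair $(M,i)$ in \eqref{bracket}.

Decompose $\Sigma^{1/2}q=\alpha u+v+v^0$, where $v=\sum_jv_ju_j\perp u$ and $v^0\in\operatorname{span}(w_j)$. Then $0\le\alpha\le\sum_j\beta_jl_j'/\|f\|$. By Cauchy--Schwarz,
\[
h\|f\|^2\ge(1-o(1))\,h\sum_jl_j\|e^{(j)}\|^2\ge(1-o(1))\Big(\sum_jl_j\sqrt{\beta_jn_j}\Big)^2 .
\]
Thus $\alpha^2\le(1+o(1))h\Gamma$. Moreover $|v_j|\le\sigma_j+\alpha$ and $\|v^0\|^2\le\sum_j\sigma_j^2\eta_j^2$. By \eqref{sigma} and \eqref{Gbig}, $\sigma_j^2\eta_j^2=O(hB\ell/n)=O(h\Gamma\ell^{-p-7})$. With $\mu=\sum_j|v_j|\eta_j$, we obtain
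\begin{align}\label{small}
\mu^2+\|v^0\|^2=O(h\Gamma\ell^{-p-7}),\qquad T\|v\|\le1 .
\end{align}

Write $Y=Gv$, and split $\cQ(\tilde t)$ into three terms:
\[
\big[2\alpha\ip{\tilde t}{\xi}-(1-4\delta)h\|\tilde t\|^2\big]+\big[2\ip{\tilde t}{Gv^0}-\delta h\|\tilde t\|^2\big]+\big[2\ip{\tilde t}{Y}-\delta h\|\tilde t\|^2\big].
\]
The first is at most $\alpha^2\|\xi\|^2/((1-4\delta)h)$. For LF we have $\tilde t\ge0$, so $\xi$ may be replaced by $\xi^+$. In both cases its mean is at most $(1+o(1))\theta p\Gamma/(1-4\delta)$. The second is at most $\|v^0\|^2\|\Xi\|^2/(\delta h)=o(\Gamma)\|\Xi\|^2$.

For the third term, note that \eqref{capa} and \eqref{capb} hold for all the functions of Step 3 at once, outside a set of $\xi$ of measure at most $\exp(5B)\ell^{-B}+\Pr(\|\xi\|>\ell)\le\eps$. On that set, the conditional mean of the term is at most $2T\E\|Y\|=O(1)$. Off that set, \eqref{capb} gives $\E[\Delta\mid\xi]\le2\eps$, and hence $\E[\Delta\|Y\|\mid\xi]\le\sqrt{2p\eps}\,\|v\|$. Combining \eqref{bracket} with \eqref{capa} and \eqref{capb} yields
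\begin{align*}
\E[\ip{\tilde t}{Y}\mid\xi]&\le\sqrt p\,D(\xi)\,\mu\,T\|\Psi\|_{L^2}+O(\sqrt\eps),\\
\E[\|\tilde t\|^2\mid\xi]&\ge T^2\,\E[\|\Psi\|^2-4\Delta\mid\xi]\ge T^2\big(\tfrac12\|\Psi\|_{L^2}^2-9\eps\big).
\end{align*}
Maximizing over the number $T\|\Psi\|_{L^2}$ bounds the conditional mean of the third term by $2pD(\xi)^2\mu^2/(\delta h)+O(\sqrt\eps)$. This bound does not depend on the pair $(M,i)$. By \eqref{small} and \eqref{Gbig}, its mean is $O(\Gamma\ell^{-6}+\sqrt\eps)=o(\Gamma)$. This proves \eqref{drift}.

\emph{Step 5: aligned errors.} For every $e$ we have $\cQ\le2\|Aq\|^2/h$. So \eqref{sigma} gives
\begin{align}\label{always}
\E[\cQ(\tilde t)\mid\text{past},\Xi]\le1+\|\Xi\|^2 .
\end{align}
Suppose that $e$ is aligned, as witnessed by $j$ and $w$, and is not extreme. Put $\eta'=\eta_j/(2\sqrt R)$. One of the two unit vectors $w'=\pm\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$ satisfies $\ip{e^{(j)}}{w'}\ge\eta'\|e^{(j)}\|$. Choose an integer $i$ with $\|e^{(j)}\|/2<2^i\le\|e^{(j)}\|$, and let $c'=2^i\eta'w'\in V_j$. Then $\|e^{(j)}-c'\|^2\le(1-\eta'^2/2)\|e^{(j)}\|^2$, and hence
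\[
K(e)\le\exp(-\beta_j\eta'^2/2)\,K(e-c')=\exp(-B\ell/(8R))\,K(e-c').
\]
There are at most $4J\ell^{7B}\exp(2B)\le\ell^{8B}$ possible points $c'$, and their list does not depend on the past. Sum over this list and average over the past. The definition of $Z_k$ gives
\begin{align}\label{aligned}
\E\big[K(e_k-c);\ e_k-c\text{ aligned, not extreme}\mid\Xi\big]\le\ell^{8B}\exp(-B\ell/(8R))\,Z_k\le\eps Z_k .
\end{align}

\emph{Step 6: the recursion.} Together, \eqref{extreme}, \eqref{drift}, \eqref{always} and \eqref{aligned} show that for every value of $\Xi$,
\[
\E[K(e_k-c)\,\cQ(\tilde t_k)\mid\Xi]\le\Big(\frac{\theta p\Gamma}{1-4\delta}+o(\Gamma)(1+\|\Xi\|^2)\Big)Z_k .
\]
The sets $\cW_j$ do not appear in this inequality, so they need not be chosen measurably in $\Xi$. Average over $\Xi$, apply \eqref{model}, and take the supremum over $c$. This gives \eqref{rec}.
\end{proof}

Optimizing the exponents $\beta_j$ gives the exact rate. Let $\nu$ be a probability law with mean $1$ whose support has minimum $\lambda_->0$ and maximum $\lambda_+<\infty$. Let $\Sigma=H/n$, where the eigenvalues of $H=H_n$ lie in $[\lambda_-,\lambda_+]$ and their empirical law tends weakly to $\nu$. In \eqref{gamma} we allow $\cI(\lambda_-)=\infty$. The function $y/\cI(y)$ is continuous on $[0,\lambda_-]$, so the maximum is attained at some $y^*>0$. Put $\omega^*=2/\cI(y^*)$.

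\begin{theorem}\label{th:rate}
We have $1\le\omega^*<2$, and the following hold for both LS and LF.
\begin{enumerate}
\item[(i)] Let $0<\omega\le\omega^*$ and $0<\gamma<\gamma^*\omega/\omega^*$. There is a constant $C$ such that, for large $n$ and every starting point, relaxed RK with parameter $\omega$ satisfies
\[
\E\|x_k-x^*\|^2\le C\exp(-\theta\gamma k/n)\,\|x_0-x^*\|^2\qquad\text{for all }k.
\]
\item[(ii)] Let $\gamma>\gamma^*$ and $p\ge1$. There is $c_0>0$ such that, for large $n$, every $S$-bit multiplier method with $S\le c_0n$ satisfies
\[
\|x_k-x^*\|^2\ge c_0\exp(-\theta\gamma\,pk/n)\qquad\text{for all }k\le\exp(c_0n),
\]
with probability at least $1-\exp(-c_0n)$.
\end{enumerate}
Thus the optimal exponent per $n$ rows is $\theta\gamma^*$. The constant relaxation $\omega^*$ attains it, and plain RK attains more than half of it.
\end{theorem}

\begin{proof}
For $0<y<\lambda_-$, put $q_y(\lambda)=\lambda/(\lambda-y)$. Then
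\begin{align}\label{ident}
\int\lambda q_y\,d\nu=\cI(y),\qquad\int q_y^2\,d\nu=\cI'(y),\qquad\int\lambda q_y^2\,d\nu=\cI(y)+y\cI'(y).
\end{align}
The function $\cI-y\cI'$ is strictly decreasing and has the sign of $(y/\cI)'$. It is therefore positive on $(0,y^*)$. On that interval, Cauchy--Schwarz and \eqref{ident} give $\cI^2\le\cI+y\cI'\le2\cI$. Hence $1=\cI(0)<\cI(y^*)\le2$, which means that $1\le\omega^*<2$.

(i) Let $y=\gamma/(2\omega)$. Then $y<y^*$, so $\omega\cI(y)<2$. Put $Q=q_y(H)$, which satisfies $I\preceq Q\preceq q_y(\lambda_-)I$. The LS step is $e\mapsto(I-\omega P)e$ with $P=aa^T/\|a\|^2$. By sign symmetry, $\E P$ and $\E[PQP]$ are diagonal in an eigenbasis of $H$. As $n\to\infty$, we have $\|a\|^{-2}\to1$ and $a^TQa/\|a\|^4\to\cI(y)$ in $L^2$. So the diagonal entries are $\lambda_i(1+o(1))/n$ and $\lambda_i(\cI(y)+o(1))/n$, uniformly in $i$.

Let $e(i)$ be the coordinates of $e$ in this basis. Since $\lambda q_y=\lambda+yq_y$, the expected change of $e^TQe$ in one step is
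\[
\frac1n\sum_ie(i)^2\Big(-2\omega y\,q_y(\lambda_i)-\omega\lambda_i\big(2-\omega\cI(y)\big)+o(1)\Big)\le-\frac\gamma n\,e^TQe .
\]
The substitution $a\to-a$ preserves $P$ and changes the sign of the residual. So the expected change for LF is exactly half of that for LS. Iterating proves (i) with $C=q_y(\lambda_-)$.

(ii) Let $\lambda(\cdot)$ be the quantile function of $\nu$ on $(0,1)$. For a bounded positive function $\varphi$ on $(0,1)$, define
\[
\mathcal R(\varphi)=\frac{(\int\lambda\varphi^2)^2}{(\int\varphi^2)(\int\lambda\varphi)^2}.
\]
We first show that $\inf\mathcal R\le\gamma^*$. If $\cI(y)=y\cI'(y)$ for some $y\in(0,\lambda_-)$, then \eqref{ident} gives $\mathcal R(q_y\circ\lambda)=4y/\cI(y)\le\gamma^*$. Otherwise $\cI>y\cI'$ throughout $(0,\lambda_-)$, and we take
\[
\varphi^2=(q_y\circ\lambda)^2+(\cI/y-\cI')\,\tau^{-1}\mathbf 1_{(0,\tau)} .
\]
Then $\int\varphi^2=\cI/y$, $\int\lambda\varphi\ge\cI$, and $\int\lambda\varphi^2\le(1+\lambda(\tau)/y)\,\cI$. Hence $\mathcal R(\varphi)\le\frac14(1+\lambda(\tau)/y)^2\gamma^*$. This tends to $\gamma^*$ as $\tau\downarrow0$ and $y\uparrow\lambda_-$.

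Since $\mathcal R$ is scale invariant and continuous in $L^2$, there is a continuous $\varphi:[0,1]\to(0,1]$ with $\mathcal R(\varphi)<\gamma$. Sort the eigenvalues in increasing order and split them into $J$ consecutive groups whose sizes differ by at most one. Let $V_j$ be the span of the $j$th group of eigenvectors, and let $l_j,l_j'$ be the extreme eigenvalues of $\Sigma$ on it. Take
\[
R=\lambda_+/\lambda_-,\qquad B=c_0n,\qquad\beta_j=n\ell^{-4}\varphi_j^2,\qquad\varphi_j=\varphi(j/J).
\]
As $n\to\infty$, and independently of $c_0$,
\[
\frac{n\Gamma}{\beta}=(1+o(1))\,\frac{\big(J^{-1}\sum_jnl_j'\varphi_j^2\big)^2}{\big(J^{-1}\sum_j\varphi_j^2\big)\big(J^{-1}\sum_jnl_j\varphi_j\big)^2}.
\]
We have $\sum_jn(l_j'-l_j)\le\lambda_+-\lambda_-$, and the empirical quantile functions converge to $\lambda(\cdot)$ in $L^1$. So the right side is arbitrarily close to $\mathcal R(\varphi)$ when $J$ and then $n$ are large. Fix $J$ and $\delta$ so that $n\Gamma/((1-5\delta)\beta)<\gamma$ for large $n$.

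Finally, $\ell=\log(1/c_0)$. Choose $c_0\le1/(8J)$ so small that $\ell\ge\ell_0$ and $c_0\ell^{p+12}\le\min\varphi^2$. Theorem \ref{th:main} then applies and gives (ii).
\end{proof}

\begin{remark}
Since $\gamma^*=2\omega^*y^*<4\lambda_-$, no method with $o(n)$ bits of multipliers improves on the Strohmer--Vershynin exponent $\lambda_-$ by a factor of four. For normalized rows, RPK is relaxed RK with $1/\rho=1/\omega-1$. The optimal method thus has $-1/2<1/\rho\le0$: it is a penalty method with an infinite or negative penalty and no multiplier.
\end{remark}

The constants in Theorem \ref{th:main} do not depend on the ratios between eigenvalues in different blocks. So $\kappa$ and $S$ may both grow with $n$.

\begin{theorem}\label{th:trade}
Consider the covariance \eqref{two} with $p=1$ and any $\kappa\ge2$.
\begin{enumerate}
\item[(i)] There is an absolute constant $c_0>0$ with the following property. Let $\max\{S,3\log n\}\le B\le c_0n$. For both LS and LF, every $S$-bit multiplier method satisfies, with probability at least $1-e^{-B}$,
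\[
\|x_k-x^*\|^2\ge\frac1{16}\exp\Big(-\frac{9k}n\max\Big\{\frac1\kappa,\ \frac Bn\log^{13}\frac nB\Big\}\Big)\qquad\text{for all }k\le e^B .
\]
\item[(ii)] For LS, Algorithm \ref{alg:s} is a multiplier method with $S\le5s+\lceil\log_2n\rceil$, and each round uses $O(n\log\kappa)$ rows. After $N$ rounds and one more smoothing phase,
\[
\E\|x-x^*\|^2\le2\Big(1-\frac s{2n}\Big)^N\|x_0-x^*\|^2 .
\]
The smoothing step alone contracts $\E\|x-x^*\|^2$ by a factor of at most $1-1/(2\kappa n)$ per row.
\end{enumerate}
Consequently, for $3\log n\le S\le c_0n$, the optimal number of rows for LS to reach a fixed squared error below $1/16$ is $n\min\{\kappa,n/S\}$, up to factors polylogarithmic in $\kappa$ and $n/S$.
\end{theorem}

\begin{proof}
(i) Apply Theorem \ref{th:main} to the two eigenspaces, with $J=2$, $R=1$ and $\delta=1/50$. Put $\tau=\max\{1/\kappa,B\ell^{13}/n\}$, which is at most $1$ when $c_0$ is small. Take $\beta_2=n\ell^{-4}$ and $\beta_1=\tau\beta_2\ge B\ell^9$. Then
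\[
\frac\Gamma\beta\le\frac{(\tau+1/\kappa)^2}{d\,(\sqrt\tau+1/\kappa)^2}\le\frac{8\tau}n ,
\]
which gives the claim.

(ii) The \textit{Apply} phase uses the real scale $\|z\|/(4\sqrt s)$ as $\zeta_k$. Its $M_k$ consists of $\Omega$ and an integer vector of norm at most $4.5\sqrt s$. Comparing volumes with the ball of radius $5\sqrt s$ shows that there are at most $32^s$ such vectors. The other phases need no bits. This proves the bound on $S$.

Let $E_1$ and $E_2$ be the squared norms of the first and last $d$ coordinates of the error, and put $\cV=E_2+E_1/\kappa$. For a block with eigenvalue $l_j$, Gaussian fourth moments show that a smoothing step gives
\[
\E E_j^{\rm new}=(1-l_j)E_j+\tfrac14\big(d\,l_j\,e^T\Sigma e+2l_j^2E_j\big).
\]
Therefore
\[
\E E_1^{\rm new}\le\Big(1-\frac1{2d}\Big)E_1+\frac{E_2}{4\kappa d},\qquad\E E_2^{\rm new}\le\Big(1-\frac1{2\kappa d}\Big)E_2+\frac{E_1}{4\kappa d}.
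\]
Adding these inequalities proves the claim about smoothing alone. They also show that $\E\cV$ does not increase. If a round starts with $\cV=\cV_0$, then after its smoothing phase
\begin{align}\label{smooth}
\E\cV\le\cV_0,\qquad\E E_1\le\kappa^{-2}\cdot\kappa\cV_0+\frac{\cV_0}{2\kappa}=\frac{3\cV_0}{2\kappa}.
\end{align}

Let $e$ be the error at that moment, and put $X=\|e_\Omega\|$ and $U=\|z-e_\Omega\|$. Given $e$ and $\Omega$, the vector $z$ has mean $e_\Omega$, and $U^2$ has mean $(s(\kappa E_1+E_2)+X^2)/L$. Averaging and using \eqref{smooth} gives
\[
\E U^2\le0.03\,\frac sd\,\cV_0,\qquad\E X^2=\frac sd\,\E E_2\ge\frac sd\Big(\E\cV-\frac38\cV_0\Big).
\]

The \textit{Apply} phase subtracts a sum of $L$ independent vectors whose total mean is $\hat z$. In the norm defined by $\cV$, a row has mean square $2/\kappa$. Also $\E[\xi^2\xi'^2]\le3\E\xi^2\E\xi'^2$ for centered jointly Gaussian $\xi,\xi'$. So the sum has variance at most $6d\|\hat z\|^2/L$ in that norm. Since $\|\hat z-z\|\le(X+U)/8$, the conditional mean of $\cV$ at the end of the round is at most
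\[
\cV-X^2+\|e_\Omega-\hat z\|^2+0.06\|\hat z\|^2\le\cV-\tfrac34X^2+4U^2 .
\]
Its expectation is at most $\big(1-(\frac34-\frac9{32}-0.12)\frac sd\big)\cV_0\le(1-\frac s{2n})\cV_0$. Initially $\cV\le\|e_0\|^2$. By \eqref{smooth}, a final smoothing phase leaves $\E\|e\|^2$ at most twice the preceding value of $\cV$. This proves (ii).

For the last assertion, take $B=S$ in (i). In (ii), use the better of smoothing alone and Algorithm \ref{alg:s} with $s=\lfloor(S-\lceil\log_2n\rceil)/5\rfloor$.
\end{proof}

\begin{remark}
On \eqref{two}, accelerated SGD with momentum vectors needs $n\sqrt\kappa$ rows, up to logarithmic factors \cite{jain}. By Theorem \ref{th:trade}, about $n/\sqrt\kappa$ multipliers are necessary and sufficient for a method that moves only along the sampled rows to match this.
\end{remark}

\section{Conclusion}
On high-dimensional Gaussian problems, no penalty schedule, adaptive step size or sublinear collection of multipliers has a better exponent than the best constant relaxation, and that exponent is given by \eqref{gamma}. Multipliers can accelerate the Kaczmarz method, but their number must grow with the dimension, as Theorem \ref{th:trade} quantifies. Our proofs require fresh Gaussian rows and a fixed block size, and in our LF instances every constraint is tight at the solution. They do not cover methods that deliberately revisit the rows of a finite matrix. Whether a bounded number of multipliers suffices for acceleration in that setting is a question we leave open.

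\end{document}
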